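# On the Grounded Semantics for Computable Argumentation Frameworks: A Proof without Ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The grounded extension of an argumentation framework is obtained by iterating a defense function, in general transfinitely. Andrews and San Mauro proved that, for computable frameworks, the possible lengths of this iteration are exactly the ordinals $\le\omega_1^{\mathrm{CK}}$, and that grounded acceptance is $\Pi^1_1$-complete, even within one fixed framework. We give a short proof of these results. The upper bound on the length comes from an explicit embedding of stages into a computable well-order of finite strings. It needs no tree ranks, ordinal notations, or boundedness theorem. Beyond elementary computability, we quote only Kleene's normal form, and only for $\Pi^1_1$-hardness.

## 1 Introduction

Dung's argumentation frameworks (AFs) [3] represent conflicting information by a directed graph of arguments and attacks. Their most cautious semantics is the *grounded extension*. One starts with nothing and repeatedly accepts every argument whose attackers are all attacked by arguments already accepted. The length of this process is the *grounding ordinal* of the framework. When each argument has finitely many attackers, it is at most $\omega$ [3]; see [2, 11] for complexity results in that setting.

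Andrews and San Mauro [1] settled the case of arbitrary computable AFs. Write $\omega_1^{\mathrm{CK}}$ for the least noncomputable ordinal.

**Theorem 1** ([1]). *An ordinal is the grounding ordinal of a computable AF if and only if it is at most $\omega_1^{\mathrm{CK}}$.*

**Theorem 2** ([1]). *Deciding whether a given argument belongs to the grounded extension of a given computable AF is $\Pi^1_1$-complete. Moreover, the grounded extension of one fixed computable AF is a $\Pi^1_1$-complete set.*

The main difficulty is the upper bound in Theorem 1. The proof in [1, §4] identifies the largest "self-defending" set and builds trees whose paths code self-defending sets. It then relates the ranks of these trees to the stages by transfinite induction, combines the trees into a second family, and quotes the bound on ranks of computable well-founded trees.

The upper bound is also a special case of Spector's theorem that monotone $\Pi^1_1$ operators on $\mathbb N$ close by stage $\omega_1^{\mathrm{CK}}$ ([10]; see [5, Folklore 3.7] for a recent statement). The usual proofs of such bounds analyze the definability of the stages and apply a boundedness principle [7, 9]. A proof-theoretic route bounds the stages of positive arithmetical operators using the heights of infinitary derivations [8].

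Our proof uses none of these tools. At each stage, list for every argument its least attacker that has not yet been defeated. The entries of this list can only increase from stage to stage. As long as a fixed grounded argument remains unaccepted, some finite part of the list shows that one of its own entries is about to be defeated. The shortest such parts therefore increase strictly in the lexicographic order, and they all lie in one computable well-order. For the lower bounds, a single construction covers successor ordinals, limit ordinals, $\omega_1^{\mathrm{CK}}$, and $\Pi^1_1$-hardness.

Several ingredients are borrowed. The lists are Skolem functions, as in Kleene's normal form [4]. The well-ordering argument is the one behind the Kleene–Brouwer order, which goes back to Lusin and Sierpiński [6]. The lower-bound construction varies the tree frameworks of [1, §3] so as to express the classical inductive definition of the well-founded part of a relation. The step we have not found in earlier work is the embedding by least attackers (Lemma 11). We do not treat Spector's general theorem, or the further results of [1] on Kripke–Platek set theory and on Turing degrees.

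Section 2 fixes notation. Section 3 gives the lower bounds and proves Theorem 2. Section 4 gives the upper bound and proves Theorem 1. Section 5 relativizes both.

## 2 Background

### 2.1 Argumentation theory

An AF is a set $A$ of *arguments* with a binary *attack* relation $\rightarrowtail$. For $S\subseteq A$, let $S^+$ be the set of arguments attacked by a member of $S$, and let $S^-$ be the set of arguments attacking a member of $S$. The *defense function* is the monotone map
$$f(S)=\{x:\{x\}^-\subseteq S^+\}.$$
Its *stages* are $\mathcal G_0=\emptyset$, $\mathcal G_{\beta+1}=f(\mathcal G_\beta)$, and $\mathcal G_\gamma=\bigcup_{\beta<\gamma}\mathcal G_\beta$ for limit $\gamma$.

By monotonicity and induction, the stages increase and are contained in every $X$ with $f(X)\subseteq X$. They are therefore eventually constant. Their final value is the *grounded extension* $\mathcal G$. It satisfies $f(\mathcal G)=\mathcal G$ and
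$$f(X)\subseteq X\ \Longrightarrow\ \mathcal G\subseteq X. \tag{1}$$
The *grounding ordinal* is the least $\alpha$ with $\mathcal G_\alpha=\mathcal G$.

### 2.2 Computability theory

We code finite objects by natural numbers. Let $(\Phi_e)_{e\in\mathbb N}$ be a standard enumeration of the partial computable functions $\mathbb N^2\to\{0,1\}$. An AF on $\mathbb N$ is *computable*, with *index* $e$, if $\Phi_e$ is the characteristic function of its attack relation. Any infinite computable set of arguments may be identified with $\mathbb N$.

An ordinal is *computable* if it is the type of a computable well-order on a computable set, which can be taken to be $\mathbb N$ when the ordinal is infinite. Cutting a well-order at an element preserves computability, and so does adding a top element. Hence the computable ordinals are exactly those below $\omega_1^{\mathrm{CK}}$, which is their supremum. In particular, an ordinal that embeds in a computable well-order is below $\omega_1^{\mathrm{CK}}$.

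A set $P\subseteq\mathbb N$ is $\Pi^1_1$ if it has the form $\{n:\forall X\subseteq\mathbb N\ \theta(n,X)\}$ with $\theta$ arithmetical. It is *$\Pi^1_1$-complete* if, in addition, every $\Pi^1_1$ set is many-one reducible to it. A *tree* is a set of finite strings of numbers that is closed under prefixes. A *path* is an infinite sequence whose finite prefixes all lie in the tree.

**Theorem 3** (Kleene [4]). *For each $\Pi^1_1$ set $P$ there is a uniformly computable sequence of trees $(T_n)$ such that $n\in P$ exactly when $T_n$ has no path.*

## 3 AFs with large grounding ordinals and $\Pi^1_1$-completeness

We turn a relation into an AF by placing new arguments in the middle of its edges.

**Example 4.** Let $\prec$ be a computably enumerable binary relation on a computable set $V$, which may be finite or empty. The arguments of $\mathcal F_\prec$ form the disjoint union $V\sqcup\mathbb N^3$. Call a triple $(y,x,s)$ *active* if $y\prec x$ is enumerated within $s$ steps. Each active triple gives the attacks
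$$y\rightarrowtail(y,x,s)\rightarrowtail x.$$
Each inactive triple attacks itself, and there are no other attacks. This AF is computable.

**Lemma 5.** *In $\mathcal F_\prec$, every $S\subseteq V$ satisfies*
$$f(S)=\{x\in V: y\in S\text{ for all }y\prec x\}. \tag{2}$$
*The grounded extension consists of those $x\in V$ from which no infinite $\prec$-descending sequence starts.*

*Proof.* The set $S^+$ consists of the active triples with first coordinate in $S$. Every triple is attacked by a member of $V$ or by an inactive triple, so no triple is in $f(S)$. The attackers of $x\in V$ are the active triples $(y,x,s)$, whose first coordinates are exactly the $y\prec x$. This proves (2).

Let $X$ be the set of $x\in V$ from which no infinite descending sequence starts. By (2), $f(X)\subseteq X$, so $\mathcal G\subseteq X$ by (1). Conversely, since $f(\mathcal G)=\mathcal G$, each member of $V\setminus\mathcal G$ has a $\prec$-predecessor in $V\setminus\mathcal G$, and so starts an infinite descending sequence. ∎

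**Corollary 6.** *Every $\alpha<\omega_1^{\mathrm{CK}}$ is the grounding ordinal of a computable AF.*

*Proof.* Let $\prec$ be a computable strict well-order of type $\alpha$. By (2) and induction, the stage $\mathcal G_\beta$ of $\mathcal F_\prec$ is the initial segment of type $\min(\beta,\alpha)$. ∎

**Theorem 7.** *There is a computable AF whose grounding ordinal is at least $\omega_1^{\mathrm{CK}}$ and to whose grounded extension every $\Pi^1_1$ set is many-one reducible.*

*Proof.* Take $\mathcal F_\prec$ for the relation on $V=\mathbb N^2$ given by
$$(e,y)\prec(e',x)\iff e=e'\text{ and }\Phi_e(y,x)=1.$$
By (2), the iteration runs independently on each column $\{e\}\times\mathbb N$. Every infinite computable ordinal $\alpha$ is the order type of some column, and that column takes $\alpha$ stages to fill, as in Corollary 6. So the grounding ordinal is at least $\omega_1^{\mathrm{CK}}$.

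Given a $\Pi^1_1$ set $P$, take trees $T_n$ as in Theorem 3. From $n$ we can compute an index $e(n)$ such that $\Phi_{e(n)}(\tau,\sigma)=1$ exactly when $\tau\in T_n$ and $\tau$ extends $\sigma$ by one entry. Let $\lambda$ be the empty string. The infinite descending sequences from $(e(n),\lambda)$ correspond to the paths of $T_n$. By Lemma 5, $n\in P$ if and only if $(e(n),\lambda)\in\mathcal G$. ∎

*Proof of Theorem 2.* A number $e$ is an index of an AF exactly when $\Phi_e$ is total, which is an arithmetical condition. For such $e$, (1) and $f(\mathcal G)=\mathcal G$ give
$$x\in\mathcal G\iff\forall X\,\big(f(X)\subseteq X\to x\in X\big).$$
This condition is $\Pi^1_1$ in the pair $(e,x)$. Theorem 7 gives hardness, with $e$ fixed. ∎

## 4 The upper bound on grounding ordinals

Fix a computable AF on $\mathbb N$ and an argument $a\in\mathcal G$. We build a computable well-order $W$ and embed in it the stages that omit $a$.

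### 4.1 A lexicographic analysis of groundedness

Let $\infty$ be a new symbol, greater than every natural number.

**Definition 8.** A *table* is a finite or infinite sequence $t$ in which each entry $t(x)$ is either $\infty$ or an attacker of $x$. The table *accepts* $x$ if $t(x)=\infty$. Its entries other than $\infty$ are its *objections*. A table is *refuted* if it accepts $a$, or if it accepts an attacker of one of its own objections.

One may read a table as an attempt to avoid accepting $a$ while giving a reason for each rejection.

**Definition 9.** Let $W$ be the set of finite refuted tables with no refuted proper prefix. No member of $W$ is a proper prefix of another, so we order $W$ by comparing entries at the first position where they differ.

Whether a finite sequence is a refuted table can be decided by checking finitely many attacks. Thus $W$ is a computable linear order.

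**Lemma 10.** *Every infinite table has a prefix in $W$, and $W$ is well-ordered.*

*Proof.* Suppose that an infinite table $t$ is not refuted, and let $X$ be the set of arguments it accepts. Each $x\notin X$ has an attacker outside $X^+$, namely $t(x)$. Hence $f(X)\subseteq X$. By (1), $t$ accepts $a$, a contradiction. So every infinite table is refuted. A refutation involves at most two entries, so the table has a refuted finite prefix. The shortest one lies in $W$.

Now let $U\subseteq W$ be nonempty. Start with the empty string. As long as the current string is not in $U$, append the least symbol that keeps it a prefix of a member of $U$. If this went on forever, it would produce an infinite table whose finite prefixes are all proper prefixes of members of $W$. None of these prefixes would be in $W$, contrary to the first paragraph. So the process stops at a member of $U$, which is the least member by construction. ∎

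**Lemma 11.** *The least ordinal $\alpha$ with $a\in\mathcal G_\alpha$ embeds in $W$.*

*Proof.* For $\beta<\alpha$, define an infinite table by
$$t_\beta(x)=\min\big(\{x\}^-\setminus\mathcal G_\beta^+\big),\qquad\text{where }\min\emptyset=\infty.$$
It accepts exactly the members of $f(\mathcal G_\beta)=\mathcal G_{\beta+1}$. Let $w_\beta$ be its prefix in $W$. We show that $\beta<\gamma<\alpha$ implies $w_\beta<w_\gamma$.

Since $\mathcal G_\beta^+\subseteq\mathcal G_\gamma^+$, we have $t_\beta(x)\le t_\gamma(x)$ for all $x$. Hence $w_\beta\le w_\gamma$.

Everything accepted by $w_\beta$ lies in $\mathcal G_{\beta+1}\subseteq\mathcal G_\gamma$, and $a\notin\mathcal G_\gamma$. As $w_\beta$ is refuted, it must therefore have an objection in $\mathcal G_\gamma^+$. By the definition of $t_\gamma$, the table $w_\gamma$ has no such objection. Hence $w_\beta\ne w_\gamma$. ∎

For instance, let the only attacks be $0\rightarrowtail1\rightarrowtail2\rightarrowtail3\rightarrowtail4$, and let $a=4$. Then $\alpha=3$, and the embedding is
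$$w_0=(\infty,0,1)\ <\ w_1=(\infty,0,\infty,2,3)\ <\ w_2=(\infty,0,\infty,2,\infty).$$

### 4.2 Concluding the characterization

*Proof of Theorem 1.* Let $a$ belong to the grounded extension of a computable AF. By Lemmas 10 and 11, the least $\alpha$ with $a\in\mathcal G_\alpha$ embeds in a computable well-order, so $\alpha<\omega_1^{\mathrm{CK}}$. Thus $\mathcal G=\mathcal G_{\omega_1^{\mathrm{CK}}}$, and the grounding ordinal is at most $\omega_1^{\mathrm{CK}}$.

In particular, the AF of Theorem 7 has grounding ordinal exactly $\omega_1^{\mathrm{CK}}$. Corollary 6 supplies all smaller ordinals. ∎

## 5 Consequences beyond computable AFs

All the proofs above, and Theorem 3, hold relative to an oracle. For a Turing degree $d$, let $\omega_1^{\mathrm{CK}}(d)$ be the least ordinal that is not $d$-computable.

**Theorem 12.** *For every Turing degree $d$, the grounding ordinals of $d$-computable AFs are exactly the ordinals $\le\omega_1^{\mathrm{CK}}(d)$. Some $d$-computable AF has both grounding ordinal $\omega_1^{\mathrm{CK}}(d)$ and a $\Pi^1_1(d)$-complete grounded extension.*

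This also recovers the description of the countable case in [1, §5].

**Corollary 13.** *The grounding ordinals of countable AFs are exactly the countable ordinals.*

*Proof.* Each step before the grounding ordinal adds a new argument, so a countable AF has a countable grounding ordinal. Conversely, every countable ordinal is $d$-computable for some $d$, and Theorem 12 applies. ∎

## References

[1] U. Andrews and L. San Mauro. On the complexity of the grounded semantics for infinite argumentation frameworks. In *Proceedings of TARK 2025*, EPTCS, 2025. arXiv:2511.22376.

[2] U. Andrews and L. San Mauro. Complexity in finitary argumentation (extended version). arXiv:2508.16986, 2025.

[3] P. M. Dung. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and $n$-person games. *Artificial Intelligence* 77 (1995), 321–357.

[4] S. C. Kleene. Arithmetical predicates and function quantifiers. *Transactions of the American Mathematical Society* 79 (1955), 312–340.

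[5] S. L. Kuznetsov and S. O. Speranski. Infinitary action logic with exponentiation. arXiv:2001.06863, version of July 2021.

[6] N. Lusin and W. Sierpiński. Sur un ensemble non mesurable B. *Journal de Mathématiques Pures et Appliquées* (9) 2 (1923), 53–72.

[7] Y. N. Moschovakis. *Elementary Induction on Abstract Structures*. North-Holland, 1974.

[8] W. Pohlers. *Proof Theory: The First Step into Impredicativity*. Springer, 2009.

[9] G. E. Sacks. *Higher Recursion Theory*. Springer, 1990.

[10] C. Spector. Inductively defined sets of natural numbers. In *Infinitistic Methods (Warsaw, 1959)*, Pergamon and PWN, 1961, 97–102.

[11] J. Xu and J. Luo. Complexity of grounded semantics and preferred semantics in finitary argumentation frameworks. arXiv:2610.12008, 2026.
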